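\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Diagonal Riccati Stability and Sign Patterns:\\ When the Rank-One Hadamard Test Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal Riccati stability of a pair $(A,B)$ of real $n\times n$ matrices has a known characterisation through Hadamard products with correlation matrices. The correlation matrices of rank one give a finite necessary test: $-(A+BE)$ must be a P-matrix for every diagonal $E$ with diagonal entries $\pm1$. We determine, in every dimension, all sign patterns on which this test is also sufficient. The answer is a condition on the negative cycles and two-edge cuts of the bipartite graph of $[A\ B]$. On these patterns, we reduce diagonal Riccati stability to Hurwitz tests on Metzler matrices whose orders add up to at most $n$.
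\end{abstract}

\section{Background and Introduction}
A pair $(A,B)$ of matrices in $\mathbb{R}^{n\times n}$ is \emph{diagonally Riccati stable} if
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec0
\end{equation}
for some diagonal $P\succ0$, $Q\succ0$. Such a solution gives a diagonal Lyapunov--Krasovskii functional for $\dot x(t)=Ax(t)+Bx(t-\tau)$, valid for every delay $\tau\geq0$ \cite{AM}.

We write $\mathbf e_k$ for the standard basis vectors and $|\cdot|$ for the Euclidean norm. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$, and a \emph{correlation matrix} is a positive semi-definite matrix with unit diagonal. A \emph{P-matrix} is one whose principal minors are all positive. By \cite{FP}, $-G$ fails to be a P-matrix if and only if some real $x\neq0$ has $x_i(Gx)_i\geq0$ for all $i$.

A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts, and \emph{Metzler} if its off-diagonal entries are nonnegative. If $W$ is Metzler and Hurwitz, then $-W^{-1}$ is entrywise nonnegative, and entrywise positive when $W$ is irreducible. A Metzler matrix that is not Hurwitz has a nonnegative eigenvector with a nonnegative eigenvalue \cite{BP}.

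Our starting point is a theorem of Aleksandrov, Mason and Vorob'eva \cite[Theorems 2.1 and 2.3]{AMV}. It builds on \cite{AM} and carries the criteria of \cite{BBP,Kra} over to delay systems.

\begin{theorem}\label{thm:AMV}
For $A,B\in\mathbb{R}^{n\times n}$ the following are equivalent, where matrices of order $2n$ are split into $n\times n$ blocks.
\begin{itemize}
\item[(i)] $(A,B)$ is diagonally Riccati stable.
\item[(ii)] $AH_{11}+BH_{12}^T$ has a negative diagonal entry whenever $H\succeq0$ is non-zero and $H_{11}$, $H_{22}$ have the same diagonal.
\item[(iii)] $-(A\circ S_{11}+B\circ S_{12})$ is a P-matrix for every correlation matrix $S$ of order $2n$, where $\circ$ is the Hadamard product.
\end{itemize}
\end{theorem}

The correlation matrices of rank one are the matrices $ss^T$ with $s\in\{-1,1\}^{2n}$. For these, (iii) says that
\begin{equation}\label{eq:sign}
-(A+BE)\ \text{ is a P-matrix for every signature matrix } E.
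\end{equation}
We call \eqref{eq:sign} the \emph{sign test}. It consists of finitely many polynomial inequalities and involves no unknown matrices.

Several known criteria amount to the statement that this necessary test is sufficient on a particular pattern. This is so for $A$ Metzler and $B$ nonnegative, and for triangular pairs \cite{AM}. It is so for pairs that changes of sign bring to the first of these forms \cite[Section 3]{AMV}. When $B=0$, it is so for acyclic matrices, by a theorem of Berman and Hershkowitz \cite{BH}. The most suggestive cases are two classes of $3\times3$ pairs in \cite[Section 4]{AMV}, which cannot in general be brought to Metzler form. There, an optimisation over correlation matrices returns exactly the conditions already obtained in rank one. Criteria for certain interconnections of two-dimensional blocks were later given in \cite{AVK}.

In this paper we ask for which sign patterns the sign test is sufficient, and we find all of them. Section 2 introduces \emph{folded cycles} and states the classification, Theorem \ref{thm:main}. Section 3 proves sufficiency by a recursion that also decides stability. Section 4 proves necessity, and Section 5 gives applications.

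The question is one of exactness for a semidefinite relaxation. Sufficient conditions for exactness in terms of the signs of cycles are known for general quadratic programs \cite{KK,SL}; in our setting they correspond to the absence of negative cycles. Our result identifies precisely which negative cycles may be present. We know of no earlier classification of this kind, even for $B=0$.

\section{Sign Patterns and Folded Cycles}
We identify $(A,B)$ with the $n\times2n$ matrix $M=[A\ B]$. Its rows are named $r_1,\ldots,r_n$ and its columns $1,\ldots,n,1',\ldots,n'$, so that $m_{ij}=a_{ij}$ and $m_{ij'}=b_{ij}$. The row $r_j$ and the columns $j$, $j'$ have \emph{index} $j$, and $\bar c$ denotes the index of a column $c$. Only the positions $(i,i)$ are called \emph{diagonal}; in particular, the position of $b_{ii}$ is off-diagonal.

A \emph{sign pattern} $N$ consists of a set of indices and a set of off-diagonal positions, called \emph{arcs}, each carrying a sign. A pair \emph{conforms} to $N$ if its entry on each arc is zero or has the sign of that arc, and its other off-diagonal entries are zero. The diagonal of $A$ is unrestricted. We call $N$ \emph{exact} if every conforming pair that passes the sign test is diagonally Riccati stable. A \emph{subpattern} is obtained by deleting arcs and indices, and a set of indices also denotes the subpattern that it induces.

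Two graphs are attached to $N$. The first is a digraph on the indices, in which the arc $(i,c)$ runs from $\bar c$ to $i$; loops and parallel arcs may occur. We call the column $c$ the \emph{tail} of this arc and the row $r_i$ its \emph{head}. The word \emph{directed} always refers to this digraph. The pattern is \emph{irreducible} if the digraph is strongly connected, and its \emph{irreducible components} are induced by the strong components.

The second is the bipartite graph $\Gamma(N)$ on the rows and columns, whose edges are the arcs and the diagonal positions. Paths and cycles that are not called directed belong to $\Gamma(N)$. Their sign is the product of the signs of their arcs. A cycle is \emph{reduced} if it uses the diagonal edge $(i,i)$ whenever it visits both $r_i$ and column $i$. The pattern is \emph{balanced} if it has no negative cycle, and \emph{positive} if all its arcs are positive. A shortest negative cycle has no chord, so every unbalanced pattern has a negative reduced cycle.

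For vectors $x_c\in\mathbb{R}^d$ indexed by the columns, put
$$F_i(x)=\sum_c m_{ic}\langle x_i,x_c\rangle .$$
A \emph{witness} is a family $x\neq0$ with $|x_i|=|x_{i'}|$ and $F_i(x)\geq0$ for every index $i$. It is \emph{scalar} if $d=1$.

\begin{lemma}\label{lem:wit}
\begin{itemize}
\item[(i)] A pair is diagonally Riccati stable if and only if it has no witness. It passes the sign test if and only if it has no scalar witness.
\item[(ii)] Subpatterns of exact patterns are exact. A pattern is exact if its irreducible components are.
\item[(iii)] If $N$ is not exact, then some conforming pair with non-zero entries on all arcs passes the sign test and has a witness with $F_i(x)>0$ whenever $x_i\neq0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $H$ is the Gram matrix of $x$, then $F_i(x)=(AH_{11}+BH_{12}^T)_{ii}$, so Theorem \ref{thm:AMV} gives the first claim. For scalars we can write $x_{j'}=e_{jj}x_j$ with $E$ a signature matrix. Then $F_i(x)=x_i\sum_j(A+BE)_{ij}x_j$, which gives the second.

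(ii) Extend a pair on a subpattern by zeros, with $a_{ii}=-1$ at the new indices. This does not affect the existence of a witness in any dimension, and the first claim follows. For the second, let $x$ be a witness of a pair that passes the sign test. Among the components on which $x\neq0$, choose one that cannot be reached from any other. The restriction of $x$ is a witness for that component. If the component were exact it would have a scalar witness, which would extend by zero to the whole pair.

(iii) The sign test is an open condition. Replace $A$ in a counterexample by $A+\varepsilon I$ with $\varepsilon>0$ small, and then perturb the entries on the arcs.
\end{proof}

\emph{Switching} replaces $(A,B)$ by $(DAD,DBE)$ with $D,E$ signature matrices, as in \cite[Corollary 3.1]{AMV}. It changes witnesses only by signs, so it preserves exactness. It also preserves the signs of cycles. By Harary's theorem \cite{Har}, applied with the diagonal edges positive, a balanced pattern can be switched to a positive one.

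Let $N$ be irreducible. Two arcs form a \emph{cut} if the indices can be split into two sets, the \emph{sides}, between which these are the only arcs. The two arcs run in opposite directions, and every cycle, directed or not, contains both or neither.

A cycle is \emph{folded} if its rows and columns can be labelled $p_0,\ldots,p_m$ and $q_0,\ldots,q_m$, with $m\geq1$, so that its edges are
$$\text{the \emph{end edges} } p_0q_0,\ p_mq_m\quad\text{and the \emph{mirror pairs} }\{p_{j-1}q_j,\ p_jq_{j-1}\},\quad 1\leq j\leq m,$$
and every mirror pair is a cut. In other words, the cycle has a reflection that fixes two opposite edges and matches the remaining edges into cuts. A diagonal edge can occur only as an end edge.

\begin{lemma}\label{lem:fold}
Let $C$ be a folded cycle of an irreducible pattern $N$.
\begin{itemize}
\item[(i)] Both sides of each mirror pair are irreducible.
\item[(ii)] If an end edge $g$ is an arc, then $N-g$ is irreducible.
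\item[(iii)] Every cut that meets $C$ is a mirror pair of $C$.
\item[(iv)] If $C_0$ is a reduced cycle lying in no proper irreducible subpattern of $N$, then $C=C_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Deleting the $j$th mirror pair splits $C$ into two paths, one on each side. Let $Y_j$ be the side that contains $p_k,q_k$ for $k\geq j$. The only arc entering $Y_j$ has head $p_j$, and the only arc leaving it has tail $q_j$. Hence every index of $Y_j$ lies on a directed walk from $p_j$ to $q_j$ inside $Y_j$.

For (i), it therefore suffices to return from $q_j$ to $p_j$ inside $Y_j$. If $j=m$, the end edge does this, or else $p_m$ and $q_m$ have the same index. If $j<m$, go from $q_j$ to $p_{j+1}$, then through $Y_{j+1}$ to $q_{j+1}$, and then to $p_j$. This walk avoids the $j$th pair, whose ends lie outside $Y_{j+1}$, so it stays in $Y_j$. For $j=0$ the same walk avoids $p_0q_0$, which gives (ii). Reversing the labels deals with the other sides and the other end edge.

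By (ii), no end edge belongs to a cut. Suppose that $\{e,f\}$ is a mirror pair and $\{e,f'\}$ is a cut with $f'\neq f$. By (i), $f'$ lies on a directed cycle that avoids $e$, which is impossible. This proves (iii).

In (iv), $C_0$ contains every mirror pair of $C$ by (i), and so every vertex of $C$. It contains an end edge that is an arc by (ii), and a diagonal end edge because it is reduced.
\end{proof}

We can now state the main result. Its proof occupies the next two sections.

\begin{theorem}\label{thm:main}
A sign pattern is exact if and only if, in each of its irreducible components, every negative reduced cycle is folded.
\end{theorem}

By Lemma \ref{lem:wit}(iii), the theorem remains true if conforming pairs are required to be non-zero on every arc.

\medskip
\noindent\emph{Remark on a small example}

The condition can fail for $n=2$. Let
$$A=\begin{pmatrix}-1&1\\0&-3\end{pmatrix},\qquad B=\begin{pmatrix}0&-1\\2&2\end{pmatrix}.$$
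The positions of $a_{12},a_{22},b_{22},b_{12}$ form a negative reduced cycle, and the pattern has no cuts. Each matrix $-(A+BE)$ has positive diagonal and determinant $1$ or $9$. However, if $x_2,x_{2'}$ are unit vectors at an angle $\pi/3$, $x_1=x_2-x_{2'}$ and $x_{1'}=x_2$, then $x$ is a witness.

\section{A Recursive Test for Diagonal Riccati Stability}
We shall remove one side of a cut at a time and record its effect as an interval in a single position. The bookkeeping is in the spirit of the conic sector calculus of Zames \cite{Zam}.

An \emph{interval pair} on $N$ assigns to each edge $(i,c)$ of $\Gamma(N)$ an interval with centre $m_{ic}$ and radius $\nu_{ic}\geq0$, where the centres conform to $N$. All other positions carry $\{0\}$. Witnesses are defined as before, with
$$F_i(x)=\sum_c\big(m_{ic}\langle x_i,x_c\rangle+\nu_{ic}|x_i||x_c|\big).$$
Switching acts on the centres. The \emph{comparison matrix} $W$ is the Metzler matrix with $w_{ij}=\hat m_{ij}+\hat m_{ij'}$, where $\hat m_{ii}=m_{ii}+\nu_{ii}$, and $\hat m_{ic}=|m_{ic}|+\nu_{ic}$ for $c\neq i$. If $v_j=|x_j|=|x_{j'}|$ for all $j$, then $F_i(x)\leq v_i(Wv)_i$. As $(Wv)_i\geq0$ when $v_i=0$, it follows that
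\begin{equation}\label{eq:comp}
F_i(x)\geq0\quad\Longrightarrow\quad (Wv)_i\geq0 .
\end{equation}
The following is the Metzler criterion of \cite{AM} in this notation.

\begin{lemma}\label{lem:bal}
An interval pair on a balanced pattern has no witness if $W$ is Hurwitz, and has a scalar witness otherwise.
\end{lemma}
\begin{proof}
If $W$ is Hurwitz, then $Wv\geq0$ forces $v\leq0$, so \eqref{eq:comp} excludes a witness. Otherwise switch to a positive pattern, take a non-zero $v\geq0$ with $Wv\geq0$, and put $x_c=v_{\bar c}$.
\end{proof}

Call an interval pair on $N$ \emph{admissible} if $N$ is irreducible, no arc carries the interval $\{0\}$, and every negative reduced cycle is folded, with radius zero on the arcs of its mirror pairs.

Suppose that the pair is admissible and $N$ is unbalanced. Among all sides of mirror pairs of negative reduced cycles, choose one, $X$, that is minimal under inclusion. Let $C$ be the cycle, $Y$ the other side, $e=(k,c)$ the arc entering $X$ and $f=(i,l)$ the arc leaving it.

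\begin{lemma}\label{lem:leaf}
The pattern $X$ is balanced, and $h=(k,l)$ is an edge of $\Gamma(X)$. If $h$ is an arc, it lies on no cycle of $\Gamma(X)$.
\end{lemma}
\begin{proof}
No mirror pair of a negative reduced cycle has both arcs inside $X$. Indeed, the connected set $Y\cup\{k\}$ would lie on one of its sides, and the other side would be a proper subset of $X$. It follows that $X$ is balanced, and that the part of $C$ in $X$ is the single end edge $h$.

Suppose that $h$ is an arc on a cycle of $\Gamma(X)$. Replace $h$ in $C$ by a shortest path from $r_k$ to $l$ in $\Gamma(X)-h$. The new cycle is reduced, and it is negative because $X$ is balanced. By Lemma \ref{lem:fold}(iii), $\{e,f\}$ is one of its mirror pairs. The inserted path has at least three edges, so it contains another mirror pair, a contradiction.
\end{proof}

Switch so that $X$ is positive, and let $W_X$ be its comparison matrix, which is irreducible by Lemma \ref{lem:fold}(i). If $W_X$ is Hurwitz, put
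\begin{equation}\label{eq:gamma}
\gamma=(-W_X^{-1})_{\bar lk}>0,\qquad
\gamma'=\begin{cases}0&\text{if $h$ is diagonal},\\ -\gamma/(1+2m_h\gamma)&\text{if $h$ is an arc}.\end{cases}
\end{equation}
The \emph{eliminated pair} is the restriction to $Y$, with the interval $m_em_f[\gamma',\gamma]$ added to the interval in position $g=(i,c)$.

\begin{proposition}\label{prop:elim}
Suppose that $W_X$ is Hurwitz. Then the eliminated pair is admissible. Every witness of the original pair restricts to a witness of the eliminated pair. Every scalar witness of the eliminated pair extends to a scalar witness of the original pair.
\end{proposition}
\begin{proof}
\emph{Restriction.} Let $x$ be a witness. Put $\xi=m_ex_c$ and $v=(|x_j|)_{j\in X}$. We claim that
\begin{equation}\label{eq:ball}
\langle x_l-\gamma\xi,\ x_l-\gamma'\xi\rangle\leq0 .
\end{equation}
By \eqref{eq:comp}, $(W_Xv)_j\geq0$ for $j\neq k$. Row $\bar l$ of the identity $v=(-W_X^{-1})(-W_Xv)$ then gives
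$$(W_Xv)_k\leq-|x_l|/\gamma .$$
If $x_k=0$, the left side is nonnegative, so $x_l=0$ and \eqref{eq:ball} holds. If $h$ is diagonal, then $l=k$ and $0\leq F_k(x)\leq-|x_k|^2/\gamma+\langle x_k,\xi\rangle$, which is \eqref{eq:ball}. If $h$ is an arc and $x_k\neq0$, then
$$0\leq F_k(x)\leq|x_k|\big((W_Xv)_k-m_h|x_l|+|m_hx_l+\xi|\big).$$
Thus $(m_h+1/\gamma)|x_l|\leq|m_hx_l+\xi|$. Squaring and factorising gives \eqref{eq:ball}.

Let $m^*$ and $\nu^*$ be the centre and radius of the added interval. By \eqref{eq:ball}, $|m_fx_l-m^*x_c|\leq\nu^*|x_c|$, and so
\begin{equation}\label{eq:dom}
m_f\langle x_i,x_l\rangle\leq m^*\langle x_i,x_c\rangle+\nu^*|x_i||x_c| .
\end{equation}
By Lemma \ref{lem:bal} applied to $X$, the restriction of $x$ to $Y$ is non-zero. Hence it is a witness of the eliminated pair.

\emph{Extension.} For a scalar witness on $Y$, one of the choices $x_l=\gamma\xi$, $x_l=\gamma'\xi$ gives equality in \eqref{eq:dom}. It suffices to realise each choice with $F_j(x)=0$ for all $j\in X$. Let $u=-W_X^{-1}\mathbf e_k$. The first choice is realised by $x_b=\xi u_{\bar b}$ for all columns $b$ of $X$. If $h$ is diagonal, the second is realised by zero. If $h$ is an arc, multiply the first solution by $\theta=1/(1+2m_h\gamma)$ and change its sign on the component of $\Gamma(X)-h$ that contains $l$. By Lemma \ref{lem:leaf}, this component does not contain $r_k$. Thus $x_l=\gamma'\xi$, $F_j(x)=0$ for $j\neq k$, and
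$$F_k(x)=\theta\xi^2u_k\big(1-\theta(1+2m_h\gamma)\big)=0 .$$

\emph{Admissibility.} The added interval has positive radius. Its centre is zero or has the sign of the path $e,h,f$. If $g$ is off-diagonal, make it an arc with the sign of that path or the sign of the old arc $g$, if there was one, chosen so that the new centre conforms. The new pattern is irreducible because $Y$ is.

Let $C'$ be a negative reduced cycle of the new pattern. Suppose first that $C'$ is also a negative cycle of $N$. Its mirror pairs in $N$ avoid $g$, since a directed path through $X$ shows that $g$ belongs to no cut of $N$. Otherwise, replacing $g$ by $e,h,f$ turns $C'$ into a negative reduced cycle of $N$. By Lemma \ref{lem:fold}(iii), this cycle has $\{e,f\}$ as a mirror pair and $h$ as an end edge, and we keep its other mirror pairs.

In both cases the pairs obtained are cuts of $N$ with $X\cup\{i,\bar c\}$ on one side. They are therefore cuts of the new pattern. They fold $C'$, and their arcs still have radius zero.
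\end{proof}

\begin{theorem}\label{thm:rec}
Suppose that the non-zero off-diagonal entries of $[A\ B]$ form an irreducible pattern in which every negative reduced cycle is folded. Starting with all radii zero, eliminate repeatedly until some $W_X$ is not Hurwitz or the pattern is balanced. The following are equivalent.
\begin{itemize}
\item[(i)] $(A,B)$ is diagonally Riccati stable.
\item[(ii)] $(A,B)$ passes the sign test.
\item[(iii)] Every matrix $W_X$ that is met, and the comparison matrix of the final pair, is Hurwitz.
\end{itemize}
\end{theorem}
\begin{proof}
We know that (i) implies (ii). If (iii) fails, Lemma \ref{lem:bal} gives a scalar witness at the last stage, after extension by zero if necessary. Proposition \ref{prop:elim} extends it to $(A,B)$, so (ii) fails. If (iii) holds, a witness of $(A,B)$ would restrict to a witness of the final pair, and Lemma \ref{lem:bal} excludes this.
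\end{proof}

The matrices tested are indexed by disjoint sets, so their orders add up to at most $n$. Together with Lemma \ref{lem:wit}(ii) and (iii), Theorem \ref{thm:rec} proves that the condition in Theorem \ref{thm:main} is sufficient.

\section{Patterns on Which the Sign Test Fails}
We now need pairs that lie on the boundary of stability. A \emph{circulation} $\omega$ assigns real weights to the arcs so that, at every index, the entering and leaving weights have the same sum. An irreducible pattern has a positive circulation, since every arc lies on a directed cycle. Let $M_\omega$ be the pair with entries $\omega_{ic}$ on the arcs and $m_{ii}=-\sum_c\omega_{ic}$, and let $W_\omega$ be its matrix $A+B$. The row and column sums of $W_\omega$ are zero. If $\omega$ is positive and the pattern is irreducible, $W_\omega$ has corank one, so its range consists of the vectors with sum zero.

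For a real vector $y$ indexed by the columns, put $\mathcal E_\omega(y)=\sum_{(i,c)}\omega_{ic}(y_i-y_c)^2$. If $|y_j|=|y_{j'}|$ for all $j$, conservation gives $\sum\omega_{ic}(y_c^2-y_i^2)=0$. Hence, for the pair $M_\omega$,
\begin{equation}\label{eq:energy}
\sum_iF_i(y)=\sum_{(i,c)}\omega_{ic}\,y_i(y_c-y_i)=-\tfrac12\mathcal E_\omega(y).
\end{equation}
We regard $y$ as a function on the vertices of $\Gamma$ by setting $y(c)=y_c$ and $y(r_i)=y_i$.

The first obstruction is classical; see \cite{AS} for the sharp secant criterion.

\begin{lemma}\label{lem:cyc}
A pattern consisting of a negative directed cycle of length $m\geq3$, with all its arcs in $A$, is not exact.
\end{lemma}
\begin{proof}
Take $B=0$, $a_{ii}=-1$, and entries of modulus $t$ on the arcs. The principal minors of $-A$ are $1$ and $1+t^m$. But $A$ has the eigenvalue $-1+t\exp(\mathrm i\pi/m)$, so \eqref{eq:Ricc} has no solution for large $t$.
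\end{proof}

To \emph{contract} a set $Z$ of indices, replace it by one new index $o$ and delete the arcs inside $Z$. Move the remaining heads in $Z$ to $r_o$ and the remaining tails in $Z$ to column $o$. We use this operation only when no two arcs come to occupy the same position, and write $N/Z$ for the result.

\begin{lemma}\label{lem:contr}
Let $N$ be exact and let $Z$ induce a positive irreducible pattern. Suppose that the arcs between $Z$ and the other indices all meet $\Gamma(Z)$ in one component $K$. Then $N/Z$ is exact.
\end{lemma}
\begin{proof}
Suppose not. Take a pair $M'$ on $N/Z$, with functions $F_i'$, and a witness $x$ as in Lemma \ref{lem:wit}(iii). Fix a positive circulation $\omega$ on $Z$. For $\lambda>0$, define $M_\lambda$ on $N$ as follows. Inside $Z$ use $\lambda M_\omega$, with $m'_{oo}/|Z|$ added to each diagonal entry. Elsewhere copy the entries of $M'$.

Suppose that $M_\lambda$ has scalar witnesses $y^\lambda$ of norm one for arbitrarily large $\lambda$, and let $y$ be a limit point as $\lambda\to\infty$. By \eqref{eq:energy},
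$$0\leq\sum_{i\in Z}F_i(y^\lambda)=-\tfrac\lambda2\mathcal E_\omega(y^\lambda)+\Psi(y^\lambda),$$
where the quadratic form $\Psi$ does not depend on $\lambda$. So $\mathcal E_\omega(y)=0$ and $\Psi(y)\geq0$. Thus $y$ is constant on each component of $\Gamma(Z)$, and its modulus is constant on $Z$. Let $y_o=y_{o'}$ be its value on $K$. Then $F'_o(y)=\Psi(y)$, and we have a scalar witness of $M'$, a contradiction. Hence $M_\lambda$ passes the sign test for large $\lambda$.

Now put $x_c=(1+\eta_{\bar c}/\lambda)x_o$ on the columns of $Z$. For $i\in Z$, $F_i(x)$ tends to $(W_\omega\eta)_i|x_o|^2+\psi_i$, where the $\psi_i$ do not depend on $\eta$ and have sum $F_o'(x)$. If $x_o\neq0$, choose $\eta$ so that all these limits are positive. For $i\notin Z$, $F_i(x)$ tends to $F_i'(x)$. For large $\lambda$ we therefore have $F_i(x)>0$ whenever $x_i\neq0$. So $M_\lambda$ has a witness, contrary to the exactness of $N$.
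\end{proof}

We next study the addition of negative feedback to a positive irreducible pattern $J$. Fix a component $K$ of $\Gamma(J)$ and a positive circulation $\omega$ on $J$. Let $\mathcal S\neq\mathcal T$ be non-empty sets of columns in $K$, where $\mathcal T$ contains only unprimed columns. We consider two \emph{extensions} of $J$.
\begin{itemize}
\item \emph{Type I.} Here $\mathcal S=\{c\}$, $\mathcal T=\{w\}$ and $(w,c)$ is not an arc of $J$. Add $(w,c)$ as a negative arc.
\item \emph{Type II.} Add an index $o$, positive arcs $(o,c)$ for $c\in\mathcal S$, and negative arcs $(w,o)$ for $w\in\mathcal T$.
\end{itemize}
Let $\alpha,\beta$ be probability vectors on the columns of $J$ with supports $\mathcal S,\mathcal T$. The idea of the next lemma is to increase the negative feedback until an energy form is about to become indefinite. Exactness forces a new scalar witness to appear at that moment, and this witness is an electrical potential.

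\begin{lemma}\label{lem:pot}
Suppose that the extension is exact. Then there are positive weights $\omega^*$ on the arcs of $J$, equal to $\omega$ for type II, a number $\kappa>0$, and a real vector $y$ on the columns of $J$ with $|y_j|=|y_{j'}|$ for all $j$, such that the following hold.
\begin{itemize}
\item[(i)] $Ly=\kappa(\alpha-\beta)$, where $L\succeq0$ is the matrix of the form $\mathcal E_{\omega^*}$.
\item[(ii)] Put $\partial(a)=\sum_b\omega^*_{ab}(y(a)-y(b))$, summed over the arcs $ab$ at a vertex $a$ of $\Gamma(J)$. At vertices where $y$ is non-zero, $\partial(c)=\kappa\alpha_c$ for columns and $\partial(r_i)=-\kappa\beta_i$ for rows.
\item[(iii)] For type II, $\alpha^Ty=-\beta^Ty$.
\end{itemize}
\end{lemma}
\begin{proof}
We define conforming pairs $M_t$ for $t\geq0$. For type I, choose a directed path $R$ in $J$ from $\bar c$ to $w$, empty if $\bar c=w$. Obtain $\omega^t$ from $\omega$ by adding $t$ on the arcs of $R$. With the weight $-t$ on $(w,c)$ this is a circulation. Let $M_t$ be its pair and $W_t$ its matrix $A+B$. For type II, put $\omega^t=\omega$ and $W_t=W_\omega$, and extend $M_\omega$ by
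$$m_{oo}=-1,\qquad m_{oc}=\alpha_c,\qquad m_{io}=-2t\beta_i .$$
Write $\delta(y)=(\alpha-\beta)^Ty$ and $\Phi_t(y)=\mathcal E_{\omega^t}(y)-t\delta(y)^2$, where $\mathcal E_{\omega^t}$ is summed over the arcs of $J$. For scalars with $|y_j|=|y_{j'}|$, identity \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
\begin{aligned}
\sum_{i\in J}F_i(y)&=-\tfrac12\Phi_t(y)&&\text{(type I)},\\
\sum_{i\in J}F_i(y)+2tF_o(y)&=-\tfrac12\Phi_t(y)-2t\big(y_o-\tfrac12\delta(y)\big)^2&&\text{(type II)}.
\end{aligned}
\end{equation}

Consider $\Phi_t$ as a form on all real vectors. It is affine in $t$, and $\Phi_0\succeq0$. Moreover $\Phi_t(\alpha-\beta)\to-\infty$ as $t\to\infty$. This is clear for type II. For type I, we have $\delta^2=4$, while the arcs of $R$ contribute at most $2$ to the coefficient of $t$, because $(w,c)$ is not one of them. So there is a largest $t^*\geq0$ with $\Phi_{t^*}\succeq0$.

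\emph{We claim that $M_{t^*}$ has a scalar witness with $\delta(y)\neq0$.} Suppose not. By \eqref{eq:sum}, each scalar witness of $M_{t^*}$ then has $\mathcal E_{\omega^{t^*}}(y)=0$. It is therefore constant on the components of $\Gamma(J)$ and has constant modulus on $J$. This modulus is non-zero; for type II, we would otherwise have $F_o(y)=-y_o^2$ and hence $y=0$.

Obtain $M_{t,\varepsilon}$ from $M_t$ by subtracting $\varepsilon>0$ from the diagonal entries in $J$. By compactness, for $(t,\varepsilon)$ near $(t^*,0)$, any scalar witness $y$ of $M_{t,\varepsilon}$ has a constant non-zero sign on each component of $\Gamma(J)$. For type II, $F_o(y)\geq0$ then shows that $y_o$ is zero or has the sign of $y$ on $K$. With $v_i=|y_i|$ we get
$$0\leq\sum_{i\in J}\frac{F_i(y)}{v_i}\leq\sum_{i\in J}\big((W_tv)_i-\varepsilon v_i\big)=-\varepsilon\sum_{i\in J}v_i<0 .$$
So $M_{t,\varepsilon}$ passes the sign test for all such $(t,\varepsilon)$.

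The matrix $W_t$ has corank one at $t=0$, and hence for all but finitely many $t$. Fix such a $t>t^*$ close to $t^*$, and a vector $z$ with $\Phi_t(z)<0$. Identify $\mathbb{R}^2$ with $\mathbb{C}$. For small real $s$, put
$$x_b=(1+s^2\eta_{\bar b})\exp(\mathrm isz_b)$$
on the columns $b$ of $J$. For type II, also put
$$x_o=x_{o'}=\tfrac12\big(1-\exp(-\mathrm is\delta(z))\big)\sum_b\alpha_bx_b .$$
Then $F_o(x)=0$, and
$$\langle x_i,x_o\rangle=s^2\Big(\tfrac14\delta(z)^2-\tfrac12\delta(z)(\alpha^Tz-z_i)\Big)+O(s^3),$$
so that $-2t\sum_i\beta_i\langle x_i,x_o\rangle=\frac12ts^2\delta(z)^2+O(s^3)$. For both types,
$$\langle x_i,x_b-x_i\rangle=s^2\big(\eta_{\bar b}-\eta_i-\tfrac12(z_b-z_i)^2\big)+O(s^4).$$
It follows that, for the pair $M_t$ and $i\in J$,
$$F_i(x)=s^2\big((W_t\eta)_i+\psi_i\big)+O(s^3),\qquad\sum_{i\in J}\psi_i=-\tfrac12\Phi_t(z)>0,$$
where the $\psi_i$ do not depend on $\eta$. Choose $\eta$ so that all the leading coefficients are positive. Taking first $s$ and then $\varepsilon$ small, we obtain a witness of $M_{t,\varepsilon}$. This contradicts exactness and proves the claim.

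Take a scalar witness $y$ of $M_{t^*}$ with $\delta(y)>0$. By \eqref{eq:sum}, $\Phi_{t^*}(y)=0$ and $F_i(y)=0$ for all $i\in J$. As $y$ is not constant on $K$, its energy is positive, so $t^*>0$. Put $\omega^*=\omega^{t^*}$ and $\kappa=t^*\delta(y)$. Then (i) says that $y$ lies in the kernel of $\Phi_{t^*}\succeq0$. For type II, \eqref{eq:sum} also gives $y_o=\delta(y)/2\neq0$ and $F_o(y)=0$. Hence $\alpha^Ty=\delta(y)/2$, which is (iii). Finally, for both types,
$$F_i(y)=-y_i\big(\partial(r_i)+\kappa\beta_i\big),\qquad (Ly)_i=\partial(r_i)+\partial(i),\qquad (Ly)_{i'}=\partial(i'),$$
and (ii) follows.
\end{proof}

The maximum principle turns this into a statement about the pattern alone.

\begin{proposition}\label{prop:max}
Suppose that the extension is exact.
\begin{itemize}
\item[(i)] If $\mathcal S=\{c\}$ and $\mathcal T=\{w\}$, there is a set $U$ of indices of $J$, containing $w$ and $\bar c$, such that:
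\begin{itemize}
\item[(a)] every arc of $J$ entering $U$ has head $r_w$, and every arc of $J$ leaving $U$ has tail $c$;
\item[(b)] some directed path of $J$ from $w$ to $\bar c$ stays in $U$;
\item[(c)] no path of $\Gamma(J)$ from $r_w$ to $c$ has an interior vertex with index in $U$.
\end{itemize}
\item[(ii)] $|\mathcal S|+|\mathcal T|\neq3$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $y$ from Lemma \ref{lem:pot}. By part (i) of that lemma, $y$ is constant on every component of $\Gamma(J)$ other than $K$, and is not constant on $K$. Call an arc \emph{active} if $y$ differs at its ends; all active arcs lie in $K$. Let $\mu>0$ be the maximum of $|y(a)|$ over $a\in K$, and let $U=\{i\in J:|y_i|\geq\mu\}$.

Let $a$ be an end of an active arc, with index in $U$. Then $y(a)=\pm\mu$ is an extreme value of $y$ on $K$, so $\partial(a)$ is non-zero and has the sign of $y(a)$. By Lemma \ref{lem:pot}(ii),
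\begin{equation}\label{eq:alt}
\text{either $a\in\mathcal S$ and $y(a)=\mu$, or $a=r_w$ with $w\in\mathcal T$ and $y(a)=-\mu$.}
\end{equation}
Both alternatives occur. If $U$ contains every index of $J$, take the two ends of any active arc. Otherwise some arc leaves $U$ and some arc enters it. All such arcs are active, and we take the tail of the first and the head of the second.

In case (i) we conclude that $w,\bar c\in U$, that $y_c=\mu=-y_w$, and that (a) holds. By (a), a shortest directed path from $w$ to $\bar c$ stays in $U$. Suppose that a path as in (c) has an interior vertex with index in $U$. By \eqref{eq:alt}, this vertex meets no active arc. Its neighbours therefore have the same value of $y$, and their indices lie in $U$ too. Continuing along the path gives $y_w=y_c$, a contradiction.

For (ii), suppose that one of $\mathcal S,\mathcal T$ is a single column and the other is $\{b_1,b_2\}$. The extension is of type II. Since both alternatives in \eqref{eq:alt} occur, $y=\pm\mu$ on the single column. By Lemma \ref{lem:pot}(iii), a strict convex combination of $y_{b_1}$ and $y_{b_2}$ equals $\mp\mu$, so $y_{b_1}=y_{b_2}$. Repeat the argument with different probabilities on $\{b_1,b_2\}$ to obtain $\tilde y$ and $\tilde\kappa$, with the same $L$. Then $z=y/\kappa-\tilde y/\tilde\kappa$ has $z_{b_1}=z_{b_2}$, and $Lz$ is a non-zero multiple of $\mathbf e_{b_1}-\mathbf e_{b_2}$. So $z^TLz=0$ and $Lz\neq0$, which is impossible as $L\succeq0$.
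\end{proof}

The next result, with Lemma \ref{lem:wit}(ii), completes the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:nec}
In an exact irreducible pattern, every negative reduced cycle is folded.
\end{theorem}
\begin{proof}
Let $N$ be a counterexample with as few arcs as possible. Recall that all its subpatterns are exact.

\medskip
\emph{Step 1. A negative reduced cycle $C$ that lies in a proper irreducible subpattern is folded in $N$.}

Let $J$ be a minimal irreducible subpattern containing $C$. By the choice of $N$, all negative reduced cycles of $J$ are folded in $J$. By Lemma \ref{lem:fold}(iv), $C$ is the only one. Let $\{e,f\}$ be a mirror pair of $C$ in $J$, with sides $X,Y$, where $e$ runs from $X$ to $Y$. As subpatterns of $J$, both sides are irreducible and balanced. We must show that $\{e,f\}$ is a cut of $N$.

Suppose that $N-\{e,f\}$ has a directed path from $X$ to $Y$, and let $R$ be a shortest one. Its interior indices lie outside $J$, and $J'=(J-e)\cup R$ is irreducible.

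If $J'$ is balanced, switch it to be positive. Then $e$ is negative, and $J\cup R$ is a type I extension of $J'$. The directed path in Proposition \ref{prop:max}(i)(b) runs from $Y$ to $X$, so it uses $f$. Hence both ends of $f$ have indices in $U$. At least one of them is interior to the path $C-e$, which contradicts (c).

If $J'$ has a negative cycle, that cycle lies in neither $X$ nor $Y$. Any two arcs of $R\cup\{f\}$ form a cut of $J'$, so the cycle contains them all. At each interior index $j$ of $R$ it must continue from $r_j$ to column $j$, which is therefore the tail of the next arc. This cycle and $C$ show that the ends of $e$, $f$ and $R$ in $X$ lie in one component of $\Gamma(X)$, and likewise for $Y$. Switch $X$ and $Y$ to be positive. Then $e$ and $R$ both have the sign opposite to that of $f$. There are three cases, and in each Lemma \ref{lem:contr} shows that the contracted pattern is exact.
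\begin{itemize}
\item If $R$ has at least two arcs, contract $X$ and $Y$ in $J'$. This contradicts Lemma \ref{lem:cyc}.
\item If $R$ is one arc whose tail differs from that of $e$, contract $Y$ in $J\cup R$. Up to switching at the new index, the result is a type II extension of $X$ with $|\mathcal S|=2$ and $|\mathcal T|=1$.
\item If $R$ is one arc with the same tail as $e$, their heads differ. Contracting $X$ in $J\cup R$ gives, in the same way, a type II extension of $Y$ with $|\mathcal S|=1$ and $|\mathcal T|=2$.
\end{itemize}
The last two cases contradict Proposition \ref{prop:max}(ii).

So $N-\{e,f\}$ has no directed path from $X$ to $Y$, and by symmetry none from $Y$ to $X$. Let $X^*$ and $Y^*$ be the sets of indices reachable from $X$ and from $Y$ in $N-\{e,f\}$. As $N$ is irreducible, every index can be reached from $X\cup Y$, and can reach $X\cup Y$, without using $e$ or $f$. It follows that $X^*$ and $Y^*$ partition the indices. Only $e$ and $f$ join them, so $\{e,f\}$ is a cut of $N$.

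\medskip
\emph{Step 2. The remaining case.}

Let $C$ be a negative reduced cycle of $N$ that is not folded. By Step 1, it lies in no proper irreducible subpattern. We use the last step of an ear decomposition of a strongly connected digraph \cite{BG}. Thus $N$ is the union of a proper irreducible subpattern $J$, possibly a single index, and an \emph{ear}: a directed path or cycle that starts and ends in $J$, and whose $k\geq0$ interior indices lie outside $J$.

A negative reduced cycle of $J$ would be folded in $N$ by Step 1, and would then equal $C$ by Lemma \ref{lem:fold}(iv). So $J$ is balanced. The cycle $C$ contains an arc of the ear. As in Step 1, it then contains the whole ear, and passes through each interior index along its diagonal edge. Let $c$ be the first tail and $r_w$ the last head of the ear. The rest of $C$ is a path $\pi$ from $r_w$ to $c$ in $\Gamma(J)$. Switch so that the last arc of the ear is the only negative arc of $N$.

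If $k\geq2$, contracting $J$ contradicts Lemma \ref{lem:cyc}. So $k\leq1$. If $k=1$, the two arcs of the ear form a cut. If $\pi$ were a single edge, we would have $k=1$ and $C$ would be folded. So $\pi$ has interior vertices, and $c\neq w$ because $C$ is reduced. Hence $N$ is an extension of $J$ with $\mathcal S=\{c\}$ and $\mathcal T=\{w\}$. Take $U$ from Proposition \ref{prop:max}(i), and let $R$ be the directed path in (b).

The ear and $R$ form a directed cycle $Z$. We claim that $\Gamma(Z)$ is a forest. A cycle of $\Gamma(Z)$ would contain the ear, and hence a path from $r_w$ to $c$ in $\Gamma(R)$. By (c), this path would be the single edge $(w,c)$. But that position is not diagonal, and it cannot be an arc of $R$, which starts at $w$. This proves the claim. Switch again so that $Z$ is positive. The path $\pi$ is now negative.

Consider the subpattern formed by $Z$ and all arcs of $J$ with at least one end outside $U$. By (a), these arcs meet $Z$ only at $r_w$ and $c$, which the ear joins in $\Gamma(Z)$. By Lemma \ref{lem:contr}, contracting $Z$ gives an exact pattern $N'$. Its digraph is that of $N$ with $U$ and the ear shrunk to a point. So $N'$ is irreducible and has fewer arcs than $N$, and every cut of $N'$ is a cut of $N$.

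By (c), $\pi$ survives in $N'$, where it forms a negative reduced cycle with the diagonal edge of the new index. By the choice of $N$, this cycle is folded, and the diagonal edge is an end edge. Its mirror pairs, together with the two arcs of the ear if $k=1$, show that $C$ is folded in $N$. This contradiction completes the proof.
\end{proof}

\section{Classes of Exact Patterns}
A \emph{zero pattern} prescribes the arcs but not their signs, and is exact if all its signings are. Any given cycle can be made negative, so Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:zero}
A zero pattern is exact if and only if every reduced cycle in each of its irreducible components is folded.
\end{corollary}

Our first application extends the theorem of Berman and Hershkowitz \cite{BH} to trees in which each link may be delayed and each node may have delayed self-feedback.

\begin{corollary}
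Fix a tree on $\{1,\ldots,n\}$. For $i\neq j$, suppose that $a_{ij}b_{ij}=0$, and that $a_{ij}=b_{ij}=0$ unless $i$ and $j$ are adjacent. Then $(A,B)$ is diagonally Riccati stable if and only if it passes the sign test.
\end{corollary}
\begin{proof}
We may take a zero pattern with exactly one arc in each direction along each tree edge. These two arcs form a cut. The tree edges used by a cycle form a subtree. Each of those at $j$ contributes an arc with head $r_j$, so the subtree is a path. At an inner node $j$, both edges of the cycle at $r_j$ are entering arcs, so the two leaving arcs must share their tail. At an end node $j$, a single edge joins $r_j$ to the tail of the leaving arc. Hence the cycle is folded.
\end{proof}

We next return to the two $3\times3$ classes of \cite{AMV}. In both of them $B=b\mathbf e_n^T$, but they behave differently in higher dimensions.

\begin{corollary}
Let $B=b\mathbf e_n^T$ with $b\in\mathbb{R}^n$ and $n\geq2$.
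\begin{itemize}
\item[(i)] Suppose that $A$ is zero outside its diagonal and its last row. Then $(A,B)$ is diagonally Riccati stable if and only if $a_{jj}<0$ for $j<n$ and
$$a_{nn}+\Big|b_n-\sum_{j\in I}\frac{a_{nj}b_j}{a_{jj}}\Big|<0$$
for the two sets $I=\{j<n:a_{nj}b_j>0\}$ and $I=\{j<n:a_{nj}b_j<0\}$.
\item[(ii)] Suppose that $A$ is lower bidiagonal with positive subdiagonal, and that $b_1\neq0$. Then the sign pattern of $(A,B)$ is exact if and only if $b_ib_j\geq0$ for all $i<j$ with $(i,j)\neq(1,2)$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) In the full zero pattern of this form, a cycle consists of two routes from $n'$ to $r_n$. Each route is either the edge $(n,n')$ or a path $n',r_j,j,r_n$, whose two arcs form a cut. So every cycle is folded. For $I\subseteq\{1,\ldots,n-1\}$, the principal minor of $-(A+BE)$ on $I$ is $\prod_{j\in I}(-a_{jj})$. The minor on $I\cup\{n\}$ is this product times $-a_{nn}-e_{nn}(b_n-\sum_{j\in I}a_{nj}b_j/a_{jj})$. The two stated sets give the extreme values of the sum.

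(ii) The pattern is irreducible. Its cycles are $n',r_i,i,r_{i+1},\ldots,j-1,r_j$, for $i<j$ with $b_ib_j\neq0$. Each is reduced and has the sign of $b_ib_j$. If $j\geq i+2$, the cycle has two diagonal edges that are not opposite, so it is not folded. If $j=i+1$, it is folded exactly when $(i,n')$ and $(i+1,i)$ form a cut. This holds for $i=1$. For $i>1$ it fails, since the directed cycle through $(1,n')$ contains only the second of these arcs.
\end{proof}

For $n=3$ and $b_3=0$, part (i) is Theorem 4.2 of \cite{AMV}.\footnote{Proposition 3.4 of the arXiv version of \cite{AMV} treats the same $A$ and is printed with $B=b\mathbf e_k^T$. The argument given there, and its Theorem 4.2, indicate that $B=\mathbf e_kb^T$ is intended.} Up to switching, part (ii) accounts for Theorem 4.1 of that paper. It also shows that, when $b_1b_2<0$, a single further non-zero entry of $b$ destroys exactness.

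Finally, the case of diagonal $A$ yields a statement about a single matrix. The sign-real spectral radius of Rump \cite{Rump} can be written as $\rho^{\mathbb R}(B)=\max_{x\neq0}\min_{x_i\neq0}|(Bx)_i/x_i|$, with $x$ real. It is at most $\inf_D\|DBD^{-1}\|_2$, where $D\succ0$ is diagonal.

\begin{corollary}
Let $N$ be a sign pattern all of whose arcs lie in $B$. Then $\rho^{\mathbb R}(B)=\inf_D\|DBD^{-1}\|_2$ for every conforming $B$ if and only if every negative cycle in each irreducible component of $N$ is folded.
\end{corollary}
\begin{proof}
No cycle visits an unprimed column, so all cycles are reduced. The sign test forces $a_{ii}<0$, and scaling the rows of $M$ by positive numbers preserves witnesses, so we may take $A=-I$. There is then a scalar witness if and only if $\rho^{\mathbb R}(B)\geq1$. Inequality \eqref{eq:Ricc} becomes $BQ^{-1}B^T\prec2P^{-1}-P^{-1}QP^{-1}$. The right side is at most $Q^{-1}$, with equality for $P=Q$. So $(-I,B)$ is diagonally Riccati stable if and only if $\inf_D\|DBD^{-1}\|_2<1$. Both quantities are positively homogeneous in $B$, and Theorem \ref{thm:main} applies.
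\end{proof}

\section{Conclusions}
The rank-one part of the Hadamard criterion decides diagonal Riccati stability on a sign pattern exactly when the negative reduced cycles of its irreducible components are folded. This single condition covers the Metzler, triangular and acyclic cases and the two $3\times3$ classes of \cite{AMV}, and it comes with a recursive test. The result concerns whole patterns, and does not say which individual pairs on the other patterns are stable. It would be interesting to find the corresponding classification for correlation matrices of rank two, where conditions of secant type \cite{AS} should appear.

\end{document}
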